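# A Simpler Proof that Fixed-Width Scheduling Matches EQUI at Critical Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

A multicore scheduler can keep redividing its cores equally among the jobs present (EQUI), or it can cut them once into chunks of $k$ cores and send each job to the chunk with the fewest jobs (JSQ-Chunk). Suppose that arrivals are Poisson and that all jobs share one concave, sublinear speedup function. A theorem of Berg, Dorsman and Harchol-Balter says that the two policies have the same limiting mean response time when the number of cores grows and the load then approaches the capacity of a fixed width $k>1$.

We give a simpler proof. One summation of the balance equations replaces the two auxiliary Markov chains originally used for EQUI. For exponential job sizes, two level-crossing relations give the JSQ-Chunk limit, which was originally cited. The original extension to other size distributions uses an insensitivity property that JSQ has only approximately. We replace it with an elementary argument that covers all i.i.d. job sizes with finite mean.

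## 1 Introduction

### The Cost of a Fixed Width

A job runs faster on more cores, but it uses each of them less efficiently. EQUI manages this tension by changing every job's allocation at each arrival and departure. JSQ-Chunk never changes an allocation. Berg, Dorsman and Harchol-Balter [1, Theorem 4.2] found that, in a large system at certain critical loads, this rigidity costs nothing. We look for the most direct reason why.

### Prior Work

In the parallel scheduling literature, the proof in [1] is the only one of this theorem that we know. It traps EQUI between two threshold chains, solves each in closed form, and takes limits term by term. For JSQ-Chunk it cites the fact that the probability of queueing vanishes, and infers that the mean converges. It reaches general job sizes by treating JSQ as insensitive, although the supporting study [2] finds only near-insensitivity. Later asymptotic results [3, 4] allow several job classes but concern other policies. For example, the fixed-width policy of [4] uses a central queue for each class and is analyzed under a third-moment assumption.

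In the load balancing literature, exponential sizes are well understood through fluid limits [5] and Stein's method [6]. General sizes have proved harder. For Join-Idle-Queue with arbitrary finite-mean sizes, Foss and Stolyar [7] show that the waiting probability vanishes at loads below $1/2$, and conjecture the same at loads below $1$. Liu, Gong and Ying [8] prove vanishing waiting for Coxian sizes with first-come-first-served (FCFS) queues and finite buffers, and leave arbitrary distributions open. Neither result gives the limit needed here.

We borrow several ideas. Summing balance equations against a test function is the basic step of Stein's method, as in [6]. Lemma 4.1 is a cost argument of the $H=\lambda G$ type [9]. Decomposition (7) is Reed's equation for the central-queue system [10, Proposition 2.1 and (2.8)], which we rederive for dispatching. As in [7], we use the fact that a server's workload does not depend on its service order.

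### Our Model

Jobs arrive at $n$ cores in a Poisson process of rate $\Lambda$. Their sizes are i.i.d. copies of a positive random variable $X$ with finite mean $1/\mu$, independent of the arrivals. A job on $x$ cores is served at rate $s(x)$. As in [1], the speedup function $s$ is nondecreasing and concave, with $s(x)=x$ on $[0,1]$ and $s(x)<x$ for $x>1$.

Under **EQUI**, each of the $i$ jobs present is served at rate $s(n/i)$. Under **JSQ-Chunk** with width $k$, where $k$ divides $n$, there are $c=n/k$ chunks, each a processor-sharing queue of speed $s(k)$. An arrival joins a chunk with the fewest jobs, with ties broken in a fixed order or at random. The load per chunk is
$$\rho_k=\frac{\Lambda}{c\,s(k)\mu}.$$
We write $\mathbb E[T]$ for the steady-state mean response time, taken to be infinite for an unstable system.

#### The Problem

Our goal is the following theorem.

**Theorem 1.1** ([1, Theorem 4.2]). *In this model, fix an integer $k>1$ and let $n\to\infty$ through multiples of $k$. Then*
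$$\lim_{n\to\infty}\mathbb E[T]^{\rm EQUI}_{\rho_k=1}=\frac1{s(k)\mu}=\lim_{\rho_k\to1^-}\ \lim_{n\to\infty}\mathbb E[T]^{\text{JSQ-Chunk}}.$$
*Here JSQ-Chunk may use either width $k$ or the best width for each $n$.*

Throughout, we choose the unit of time so that $s(k)\mu=1$, and we measure a job by its running time $S=X/s(k)$ on $k$ cores. Writing $\rho$ for $\rho_k$, we have
$$\mathbb E[S]=1,\qquad \Lambda=\rho c,$$
and we must show that both limits equal $1$. The number of jobs in the system is denoted by $N$.

### Contributions

**Contribution 1: One Identity for EQUI.** Section 2 obtains the upper and lower bounds together, with no comparison chains and no closed forms.

**Contribution 2: A Direct Proof for JSQ-Chunk.** Section 3 proves the JSQ-Chunk limit for exponential sizes in two paragraphs. For such sizes, the whole proof of Theorem 1.1 takes about a page.

**Contribution 3: All Finite-Mean Size Distributions.** Section 4 proves the JSQ-Chunk limit for arbitrary sizes with finite mean. It takes the place of the appeal to insensitivity in [1], and we know of no earlier proof of this step.

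## 2 EQUI: One Identity Suffices

### 2.1 The Balance Equations

We need one consequence of concavity.

**Lemma 2.1.** *The ratio $s(x)/x$ is strictly decreasing on $[1,\infty)$.*

*Proof.* See Appendix A.1. ∎

With $i$ jobs present, EQUI works at total rate $i\,s(n/i)/s(k)=c\,f(i/c)$, where
$$f(x)=\frac{x\,s(k/x)}{s(k)},\qquad f(0)=0 .$$
By Lemma 2.1, $f$ is strictly increasing on $[0,k]$. It is constant beyond $k$, and $f(1)=1$.

We use the classical product form for processor sharing [11, §3.3; 12]. Suppose that jobs with i.i.d. sizes of mean $1$ arrive in a Poisson process of rate $\Lambda$, and that a total rate $r_i$ is shared equally when $i$ jobs are present. If the weights $\prod_{j=1}^i(\Lambda/r_j)$ are summable, then the stationary probabilities $\pi_i=\mathbb P(N=i)$ are proportional to them, whatever the size distribution.

At $\rho=1$ we have $\Lambda=c$. The weights then have a geometric tail because $f(k)>1$, and
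$$\pi_{i-1}=f(i/c)\,\pi_i\qquad(i\ge1).\tag{1}$$

### 2.2 Proving the EQUI Limit

**Theorem 2.2.** *If $k>1$ and $\rho=1$, then $\mathbb E[T]^{\rm EQUI}\to1$ as $c\to\infty$.*

*Proof.* Multiplying (1) by $i-c$ and summing gives $\mathbb E[N+1-c]=\mathbb E[(N-c)f(N/c)]$. That is,
$$\mathbb E\big[(N-c)\,(f(N/c)-1)\big]=1.\tag{2}$$
The two factors always have the same sign. Fix $\epsilon\in(0,1)$. Whenever $|N-c|>\epsilon c$, the second factor has absolute value at least
$$\delta=\min\{f(1+\epsilon)-1,\ 1-f(1-\epsilon)\}>0 .$$
Hence $\mathbb E|N-c|\le\epsilon c+1/\delta$. By Little's law, $|\mathbb E[T]-1|\le\epsilon+1/(\delta c)$. Let $c\to\infty$ and then $\epsilon\to0$. ∎

## 3 JSQ-Chunk Reaches the Same Limit

### 3.1 Reducing to a Single Width

In our units, JSQ-Chunk with width $k$ is JSQ on $c$ processor-sharing queues of speed $1$.

**Theorem 3.1.** *Fix $\rho\in(0,1)$ and a size distribution with $\mathbb E[S]=1$. Under JSQ with Poisson arrivals of rate $\rho c$ at $c$ unit-speed processor-sharing queues, $\mathbb E[T]\to1$ as $c\to\infty$.*

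*Proof of Theorem 1.1.* Theorems 2.2 and 3.1 give the claim for width $k$. It remains to rule out improvement by another width $k'$. If $k'>k$, Lemma 2.1 shows that the load per chunk is at least
$$\rho\,\frac{s(k)/k}{s(k+1)/(k+1)}.$$
This exceeds $1$ when $\rho$ is close enough to $1$, so all larger widths are then unstable. If $k'\le k$, every job takes at least its running time on $k$ cores, so $\mathbb E[T]\ge1$. The best width therefore has the same limit as width $k$. ∎

We turn to Theorem 3.1. Let $m$ be the length of the shortest queue, $q$ the length of a uniformly chosen queue, and $B$ the number of busy queues. Note that $m>0$ exactly when $B=c$. Little's law gives $\mathbb E[T]=\mathbb E[q]/\rho$. Since $\mathbb E[T]\ge1$, only an upper bound is needed.

### 3.2 Exponential Job Sizes

*Proof of Theorem 3.1 for exponential sizes.* The sum of the squared queue lengths has drift at most $2c-2(1-\rho)N$, so a steady state exists by Foster's criterion. Queues grow from length $\ell$ to $\ell+1$ as often as they shrink back, so $\rho\,\mathbb P(m=\ell)=\mathbb P(q=\ell+1)$. Thus
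$$\mathbb P(m>\ell)\le\mathbb P(q>\ell)=\rho\,\mathbb P(m\ge\ell)\qquad(\ell\ge0).$$
The case $\ell=0$ gives $\mathbb E[B]=\rho c$. Summing the equality and iterating the inequality gives
$$\mathbb E[T]=1+\mathbb E[m]\le1+\frac{\mathbb P(B=c)}{1-\rho}.$$

For $1\le i\le c$, the count $B$ rises from $i-1$ at rate $\rho c$ and falls from $i$ at rate at most $i$. Hence $\rho c\,\mathbb P(B=i-1)\le i\,\mathbb P(B=i)$. Summing over $i<j$ and subtracting from $\rho c=\mathbb E[B]$, we find
$$\rho c\,\mathbb P(B\ge j-1)\ge\mathbb E[B;\,B\ge j]\ge j\,\mathbb P(B\ge j)\qquad(1\le j\le c).$$
Therefore $\mathbb P(B=c)\le\prod_{\rho c<j\le c}(\rho c/j)\to0$. ∎

## 4 JSQ-Chunk with General Size Distributions

The plan is the same as in Section 3.2. We bound $q$ in terms of $m$, control the tail of $m$, and show that $B=c$ is rare.

Start the system empty at time $0$, and let job $j$ have arrival time $a_j$ and size $S_j$. Write $\mathbb E_\tau$ and $\mathbb P_\tau$ for expectation and probability at a time chosen uniformly from $[0,\tau]$. Queue lengths have finite moments under $\mathbb E_\tau$, since they are bounded by the number of arrivals up to time $\tau$.

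We use the fact that Poisson arrivals see time averages [13] in the following form. If $Z\ge0$ is predictable (determined by the strict past), then
$$\mathbb E\sum_j Z(a_j)=\Lambda\int_0^\infty\mathbb E[Z(t)]\,dt .$$

### 4.1 The Shortest Queue Controls the Others

**Lemma 4.1.** *For all $p\ge1$ and $\tau>0$,*
$$\mathbb E_\tau[q^p]\le\rho\,\mathbb E_\tau\big[(m+1)^{p+1}-m^{p+1}\big].$$

*Proof.* Let $g(r)=(r+1)^{p+1}-r^{p+1}$, which is increasing. Charge a job $g(r)$ per unit of service if it found $r$ jobs in its queue on arrival. The jobs arriving in $[0,\tau]$ owe $\rho c\tau\,\mathbb E_\tau[g(m)]$ in expectation.

In a queue of length $q\ge1$, the $(r+1)$st oldest job found at least $r$ jobs and is being served at rate $1/q$. That queue therefore collects at rate at least $\frac1q\sum_{r=0}^{q-1}g(r)=q^p$. The expected amount collected by time $\tau$ is thus at least $c\tau\,\mathbb E_\tau[q^p]$, and it cannot exceed the amount owed. ∎

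### 4.2 The Shortest Queue Is Short

**Lemma 4.2.** *For $\rho<1$ there is a constant $C$, depending only on $\rho$, such that $\mathbb E_\tau[m^2]\le C$ for all $c$ and $\tau$.*

*Proof.* For real $\ell>0$, let $K_\ell(t)$ count the jobs with $a_j\le t<a_j+\ell S_j$. This count is Poisson with mean at most $\rho c\ell$. Call job $j$ *late* while it remains in the system from time $a_j+\ell S_j$ on. At least $(N-K_\ell)^+$ jobs are late at any time.

Let $q_j(t)$ be the length of job $j$'s queue, and integrate over the part of its stay that lies in $[0,\tau]$. Since $\int dt/q_j\le S_j$, the time it spends late is
$$\Big(\int dt-\ell S_j\Big)^+\le\int(1-\ell/q_j)^+\,dt .$$
Summing over jobs gives $\mathbb E_\tau(N-K_\ell)^+\le c\,\mathbb E_\tau(q-\ell)^+$. Put $\theta=(1+\rho)/2$. Since $m\le N/c$,
$$\mathbb E_\tau(m-\theta\ell)^+\le\mathbb E_\tau(q-\ell)^++\mathbb E_\tau(K_\ell/c-\theta\ell)^+.\tag{3}$$

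Choose $z>0$ with $\gamma=\theta z-\rho(e^z-1)>0$. The last term of (3) is at most $e^{-\gamma\ell}/z$. This follows from the Poisson generating function together with $x^+\le e^{zx}/z$ and $c(e^{z/c}-1)\le e^z-1$.

Fix an integer $p\ge3$ with $\theta^{1-p}>p+1$. Multiply (3) by $p(p-1)\ell^{p-2}$, integrate over $\ell>0$, and apply Lemma 4.1:
$$\theta^{1-p}\,\mathbb E_\tau[m^p]\le\mathbb E_\tau[q^p]+C'\le(p+1)\,\mathbb E_\tau[(m+1)^p]+C',\tag{4}$$
where $C'$ depends only on $\rho$. The polynomial $\theta^{1-p}x^p-(p+1)(x+1)^p-x^2$ has positive leading coefficient, so it is bounded below on $[0,\infty)$. With (4), this proves the lemma. ∎

### 4.3 Why Some Queue Is Almost Always Idle

The idea is to count the jobs that would be waiting if each queue served in FCFS order. Apart from rare fluctuations, when all queues are busy this count lies well below an average of its own past values. It can increase only at such times, and this will force them to be rare.

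**Lemma 4.3.** *Let $\rho<1$ and $\eta=8/((1-\rho)^2c)$. For every $h>0$,*
$$\limsup_{\tau\to\infty}\mathbb P_\tau(B=c)\le\eta+\frac2{1-\rho}\Big(\mathbb E(S-h)^++\frac1c+h\eta\Big).\tag{5}$$

*Proof.* Let $\sigma_j$ be $a_j$ plus the work that job $j$ finds in its queue. If the same assignments were served in FCFS order, job $j$ would be in service during $[\sigma_j,\sigma_j+S_j)$, and every queue would have the same busy periods. Hence
$$B(t)=\sum_j\mathbf 1\{0\le t-\sigma_j<S_j\}.$$
Define
$$Q(t)=\sum_j\mathbf 1\{a_j\le t<\sigma_j\}.$$
This process vanishes for $t<0$. It increases only by unit jumps, at arrivals that find $B=c$. For a function $\phi$ of time, write $G\phi(t)=\int\phi(t-x)\,\mathbb P(S\in dx)$, and set
$$Y=B+Q-GQ.\tag{6}$$

*Bounding the fluctuations.* Let $H(x)=\mathbb P(0\le x<S)$, so that $\int H=1$. Job $j$ contributes $H(t-a_j)-H(t-\sigma_j)$ to $Q(t)-GQ(t)$. Therefore
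$$Y(t)=\sum_jH(t-a_j)+\sum_j\Big(\mathbf 1\{0\le t-\sigma_j<S_j\}-H(t-\sigma_j)\Big).\tag{7}$$
The first sum is over Poisson points, so its mean and variance are at most $\rho c$.

For the second sum, condition on the arrival times and on any randomness used to break ties. Then $\sigma_j$ is a function of $S_1,\dots,S_{j-1}$, so the terms are martingale differences. Their sum has mean zero, is uncorrelated with the first sum, and has variance at most $\mathbb E\sum_jH(t-\sigma_j)=\mathbb E[B(t)]\le c$.

Put $d=(1-\rho)c/2$. Chebyshev's inequality gives
$$\mathbb P\big(Y(t)>c-d\big)\le2c/d^2=\eta.\tag{8}$$
Call an arrival at time $u$ *bad* if $Y(u-)>c-d$, and let $D(t)$ count the bad arrivals in $(t,t+h]$. Since $Y(u-)$ is predictable and equals $Y(u)$ for almost every $u$, we have $\mathbb E[D(t)]\le ch\eta$.

*Bounding the maximum over a window.* Let
$$M(t)=\max_{t\le u\le t+h}Q(u),\qquad I(t)=\mathbf 1\{B(t)=c,\ Y(t)\le c-d\}.$$
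For $u\in[t,t+h]$ we have $GQ(u)\le GM(t)$. So by (6),
$$B(u)=c\ \text{ and }\ Y(u)\le c-d\quad\Longrightarrow\quad Q(u)\le GM(t)-d.\tag{9}$$
The same implication holds for left limits at $u\in(t,t+h]$.

Let $A$ count the arrivals in an interval. For every $x>0$,
$$Q(t)\le M(t-x)+A(t-x+h,\,t],$$
where the interval is empty if $x\le h$. Averaging $x$ over the law of $S$ gives $Q(t)\le GM(t)+R(t)$, with $R(t)\ge0$ and $\mathbb E[R(t)]\le c\,\mathbb E(S-h)^+$. Using this when $I(t)=0$, and (9) when $I(t)=1$, we see that $Q$ starts the window $[t,t+h]$ at or below the level
$$L=GM(t)+R(t)-d\,I(t).$$
By (9), any upward jump in the window that is not caused by a bad arrival also starts at or below $L$. Hence $M(t)\le L+1+D(t)$, that is,
$$d\,I(t)\le GM(t)-M(t)+R(t)+1+D(t).\tag{10}$$

*Averaging over time.* The function $M$ is nonnegative and vanishes before time $-h$, so $\int_{-h}^\tau GM\le\int_{-h}^\tau M<\infty$. Integrating (10) over $[-h,\tau]$ and taking expectations therefore gives
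$$d\,\limsup_{\tau\to\infty}\mathbb E_\tau[I]\le c\,\mathbb E(S-h)^++1+ch\eta .$$
Finally, $\mathbb P_\tau(B=c)\le\mathbb E_\tau[I]+\eta$ by (8). ∎

### 4.4 Completing the Proof

*Proof of Theorem 3.1.* Lemma 4.1 with $p=1$, the Cauchy–Schwarz inequality and Lemma 4.2 give
$$\mathbb E_\tau[q]/\rho\le1+2\,\mathbb E_\tau[m]\le1+2\sqrt{C\,\mathbb P_\tau(B=c)}.\tag{11}$$
In particular, $\mathbb E_\tau[N]$ is bounded in $\tau$. It follows that the time-averaged distributions converge to a steady state (Appendix A.2). By Little's law and Fatou's lemma,
$$1\le\mathbb E[T]\le1+2\sqrt{C\limsup_{\tau\to\infty}\mathbb P_\tau(B=c)}.$$
Take $h=\sqrt c$ in (5). Since $\mathbb E[S]<\infty$, the right side of (5) tends to $0$ as $c\to\infty$. ∎

**Remark.** Lemma 4.3 uses only that the queues conserve work, that an arrival joins an idle queue if there is one, and that dispatching does not look at the size of the arriving job or of later ones. It therefore also applies to Join-Idle-Queue. For that policy it shows that the probability of joining a busy server vanishes at every fixed load below $1$, for all finite-mean sizes, as anticipated in [7].

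## 5 Conclusion and Future Work

**Summary:** At the critical load for width $k$, identity (2) holds the number of jobs under EQUI near $n/k$, so each job receives about $k$ cores. Just below that load, JSQ-Chunk almost always has an idle chunk, so each job receives $k$ cores there too. Both conclusions hold for every job size distribution with finite mean.

**Limitations and Future Work:** Like the original theorem, Theorem 1.1 concerns a single speedup function and compares the policies only at critical loads. Its limits are taken in a fixed order. Our constants deteriorate as $\rho\to1$, and we have not determined how quickly $\rho$ may approach $1$ as $n$ grows.

## Appendix

### A.1 Proof of Lemma 2.1

For $1\le x<y$, write $x=\alpha+(1-\alpha)y$ with $0<\alpha\le1$. By concavity and $s(1)=1>s(y)/y$,
$$s(x)\ge\alpha+(1-\alpha)s(y)>\alpha\,\frac{s(y)}y+(1-\alpha)s(y)=x\,\frac{s(y)}y.\qquad∎$$

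### A.2 Existence of the Steady State

Fix $c$. By (11) and Markov's inequality, there is a $J$ with $\mathbb P_\tau(N>J)\le1/4$ for all $\tau$. While $N\le J$, every job is served at rate at least $1/J$. The $\mathbb P_\tau$-probability that $N\le J$ and some job of size above $b$ is present is therefore at most $J\Lambda\,\mathbb E[S;S>b]$. Choose $b$ to make this at most $1/4$.

The total work is then at most $Jb$ with $\mathbb P_\tau$-probability at least $1/2$. From any such state, the system is empty $Jb$ time units later with probability at least $e^{-\Lambda Jb}$. So the expected fraction of time spent empty stays bounded away from zero.

The system regenerates whenever it empties, and each cycle contains one exponential idle period of mean $1/\Lambda$. By the elementary renewal theorem, the cycles must have finite mean length. A steady state therefore exists, and the time-averaged distributions converge to it. ∎
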